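# A SHORT PROOF OF THE ASYMPTOTIC REPRESENTATION OF THE NEAREST NEIGHBOR ESTIMATOR UNDER RANDOM CENSORING

Claude

*Autonomous unpublished manuscript*

Akritas (1994) estimated the joint distribution of a covariate and a censored response by averaging nearest neighbor Kaplan–Meier estimators, and gave a uniform iid representation of this average. We give a short proof of the representation and of the resulting weak convergence. One exact identity shows that each local estimator is, to second order, a moving average of independent terms. The proof requires that the bandwidth satisfy $na_n^2\to\infty$ and $na_n^4\to0$, that the covariate be continuous, that the conditional density of the data satisfy a Lipschitz condition in the covariate's quantile level, and that the probability of being at risk be bounded away from zero on the domain of estimation. The bandwidth and smoothness conditions are weaker than the original ones. The last condition is used tacitly in the original proof. We show that it follows from the original assumptions when the domain is a rectangle, and that for general domains the theorem can fail without it.

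*AMS subject classifications.* 62G05, 62G20, 62N01.

*Key words and phrases.* Conditional Kaplan–Meier estimator, iid representation, martingale, nearest neighbors, weak convergence.

## 1. Introduction.

Let $X$ be a real covariate, and let $Y$ be a response that is right censored by a variable $C$, with $Y$ and $C$ independent given $X$. The nearest neighbor estimator (NNE) of $P(X>x,Y>y)$ averages conditional Kaplan–Meier estimators [Beran (1981), Dabrowska (1989)] over the observed covariates that exceed $x$. The main theorem of Akritas (1994), his Theorem 3.1, says that the NNE is an average of iid terms up to a remainder that is uniformly $o_p(n^{-1/2})$. Its proof establishes uniform rates and oscillation bounds for conditional empirical processes and uses them to linearize each conditional estimator. The resulting double sum is then split into three parts, which are treated by an expansion in the covariate, an approximation of the ranks and a limit theorem for $U$-processes.

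Later work on related kernel estimators also linearizes first and then analyzes the averaged linear term. Uniform representations of the conditional estimator, in the manner of Lo and Singh (1986), are given by Du and Akritas (2002), and Su (2019) starts from a representation of this kind. Lopez (2011) treats an inverse probability weighted estimator by an equicontinuity argument. For such weighted estimators Ausset, Clémençon and Portier (2019) obtain second-order terms comparable to ours, using concentration inequalities for $U$-processes.

The present proof changes the object with which the local estimator is compared. Each observation $j$ is assigned a variable $\varphi_j(y)$, computed from *its own* conditional distribution and not from the distribution at the center of a window. The Kaplan–Meier estimator of a window and the average of the $\varphi_j$ over that window satisfy nearly the same linear equation. Subtracting the two equations leaves three terms, each a product of two small factors. Since $\varphi_j$ does not depend on the window, the sum over windows is a sum of moving averages of one sequence, and it differs from the sum of that sequence only by end effects. Apart from elementary moment bounds, the argument uses the Burkholder–Davis–Gundy inequality and the $n^{-1/2}$ rate of the empirical distribution function of $X$.

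Several ingredients are classical. For identically distributed observations our identity reduces to the martingale representation of Gill (1980). McKeague and Utikal (1990) applied martingales to conditional hazards, and Zhou (1991) studied the Kaplan–Meier estimator for nonidentically distributed data. The variable $\varphi_j$ is the doubly robust transformation of $I(Y_j>y)$ [Robins and Rotnitzky (1992), Rubin and van der Laan (2007)], and remainders of product form are familiar in that literature. What is contributed here is the identity for a heterogeneous window, equation (B.1), and its use to remove the analysis of the double sum.

Section 2 gives the notation and assumptions, and Section 3 the representation and weak convergence. Section 4, which the proof does not use, compares our assumptions with the original ones. Section 5 lists some remaining questions. The optimality and regression results of Akritas (1994) are not revisited.

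In what follows $K$ denotes a constant, not always the same, that depends only on the quantities $c$ and $\int b$ of Section 2.

## 2. Assumptions and definitions.

We observe iid copies $(Z_i,\delta_i,X_i)$, $i=1,\dots,n$, of $(Z,\delta,X)$, where $Z=Y\wedge C$ and $\delta=I(Y\le C)$. The variables $Y$ and $C$ are nonnegative and are independent given $X$. Let $G$ and $\widehat G$ be the distribution function and the empirical distribution function of $X$, and put $U_i=G(X_i)$. Write
$$
S(x,y)=P(X>x,Y>y),\qquad S(y\mid x)=P(Y>y\mid X=x),\qquad H(y\mid x)=P(Z>y\mid X=x).
$$
For a bandwidth $a=a_n$, let $\widehat S(\cdot\mid X_i)$ be the Kaplan–Meier estimator computed from the observations in the window
$$
W_i=\{j:|\widehat G(X_j)-\widehat G(X_i)|<a\}.
$$
The NNE is
$$
\widehat S(x,y)=n^{-1}\sum_{i=1}^n\widehat S(y\mid X_i)I(X_i>x).
$$
Given truncation points $T_x\ge0$, it is studied on
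$$
\Omega=\{(x,y):0\le y\le T_{x'}\text{ for all }x'>x\}.
$$
The original domain is the subset of $\Omega$ defined by strict inequalities. We make three assumptions.

**B1.** $na^2\to\infty$ and $na^4\to0$.

**B2.** $G$ is continuous, and given $G(X)=u$ the pair $(Z,\delta)$ has a density $f(z,\delta\mid u)$. For some integrable function $b$ and all $z$, $\delta$ and $u,v\in(0,1)$,
$$
f(z,\delta\mid u)\le b(z),\qquad |f(z,\delta\mid u)-f(z,\delta\mid v)|\le b(z)|u-v|.
$$

**B3.** There is a $c>0$ such that $H(T_x\mid x)\ge c$ for $G$-almost all $x$.

All conditional quantities are computed from the density in B2. Where $H(y\mid x)>0$, conditional independence gives
$$
S(y\mid x)=\exp\Big(-\int_0^y\lambda(s\mid x)\,ds\Big),\qquad \lambda(s\mid x)=\frac{f(s,1\mid G(x))}{H(s\mid x)}.
$$
Define
$$
\xi_x(z,\delta,y)=-S(y\mid x)\left[\frac{I(z\le y,\ \delta=1)}{H(z\mid x)}-\int_0^{z\wedge y}\frac{\lambda(s\mid x)}{H(s\mid x)}\,ds\right].\tag{2.1}
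$$
A subscript $j$ on $S$, $H$ or $\lambda$ indicates conditioning on $X_j$. Put
$$
N_j(y)=I(Z_j\le y,\ \delta_j=1),\qquad V_j(y)=I(Z_j\ge y),\qquad M_j(y)=N_j(y)-\int_0^yV_j\lambda_j\,ds,
$$
and
$$
L_j(y)=\int_0^y\frac{dM_j}{H_j},\qquad \varphi_j(y)=S_j(y)[1-L_j(y)]=S_j(y)+\xi_{X_j}(Z_j,\delta_j,y).\tag{2.2}
$$
Given the covariates, the $L_j$ are independent martingales with mean zero. In particular, $\varphi_j(y)$ has conditional mean $S_j(y)$.

REMARK 2.1. Formula (2.1) is (2.6) of Akritas (1994). The integral term is taken with the sign that makes $\xi_x$ centered, as Remark 2.1 of that paper requires.

## 3. Weak convergence.

Let $\alpha_n=n^{1/2}(\widehat G-G)$.

**THEOREM 3.1.** *Assume* B1–B3. *For $(x,y)\in\Omega$,*
$$
\begin{aligned}
n^{1/2}[\widehat S(x,y)-S(x,y)]={}&\int S(y\mid t)I(t>x)\,\alpha_n(dt)\\
&+n^{-1/2}\sum_{i=1}^n\xi_{X_i}(Z_i,\delta_i,y)I(X_i>x)+R_n(x,y),
\end{aligned}\tag{3.1}
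$$
*where*
$$
\sup_\Omega|R_n|=O_p\big((na^2)^{-1/2}+(na^4)^{1/8}\big)=o_p(1).
$$

Because $\xi_x$ is centered, the sum in (3.1) is the empirical process integral that appears in the original statement. The theorem will be deduced from Lemmas 3.1 and 3.2 below.

**COROLLARY 3.1.** *Under* B1–B3, *$n^{1/2}(\widehat S-S)$ converges weakly in $\ell^\infty(\Omega)$ to a centered Gaussian process. Its covariance at $(x_1,y_1)$ and $(x_2,y_2)$ is*
$$
\begin{aligned}
&\operatorname{Cov}\big[S(y_1\mid X)I(X>x_1),\ S(y_2\mid X)I(X>x_2)\big]\\
&\qquad+E\left[S(y_1\mid X)S(y_2\mid X)I(X>x_1\vee x_2)\int_0^{y_1\wedge y_2}\frac{\lambda(s\mid X)}{H(s\mid X)}\,ds\right].
\end{aligned}
$$

PROOF OF COROLLARY 3.1. The leading terms of (3.1) form the empirical process of the functions $I(X>x)[S(y\mid X)+\xi_X(Z,\delta,y)]$. By B3 these are unchanged, off one null set, if $y$ is replaced by $y\wedge t(X)$, where $t(x)=\max\{y:H(y\mid x)\ge c\}$. By (2.1) they then have the form $g_1g_2(1-g_3+g_4)$, where each $g_i$ runs through a nonnegative, uniformly bounded family that is monotone in one real index.

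Cutting the range of $Eg_i$ into pieces of length $O(\varepsilon^2)$ covers such a family by $O(\varepsilon^{-2})$ brackets of $L^2$ size $\varepsilon$. The bracketing numbers $N(\varepsilon)$ of the whole class are therefore polynomial in $1/\varepsilon$. A class with $\int_0^1[\log N(\varepsilon)]^{1/2}d\varepsilon<\infty$ is Donsker [van der Vaart (1998), Theorem 19.5], which gives the convergence. The covariance follows by conditioning on $X$, since $L_j$ has conditional mean zero and conditional covariance $\int_0^{y_1\wedge y_2}\lambda_j/H_j\,ds$. □

We turn to the theorem. For the rest of this section and in the appendices, *the covariates are held fixed*, and expectations are conditional on them. Relabel the observations so that $X_1<\dots<X_n$, and let $k$ be the largest integer below $na$. Take $n$ so large that $1\le k<n$. Then $W_i=\{j:|i-j|\le k\}$, and its size $m_i$ lies between $k+1$ and $2k+1$.

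Put
$$
r_i(y)=\widehat S(y\mid X_i)-m_i^{-1}\sum_{j\in W_i}\varphi_j(y),\qquad
\Delta_l(y)=\sum_{i>l}m_i^{-1}\sum_{j\in W_i}[\varphi_j(y)-\varphi_i(y)].
$$
If $l$ is the number of covariates not exceeding $x$, then (2.2) and (3.1) give
$$
n^{1/2}R_n(x,y)=\sum_{i>l}[\widehat S(y\mid X_i)-\varphi_i(y)]=\sum_{i>l}r_i(y)+\Delta_l(y).\tag{3.2}
$$
There is one lemma for each term on the right.

**LEMMA 3.1.** *Assume* B2. *Let $W$ be a set of $m$ indices and let $\widetilde S$ be the Kaplan–Meier estimator computed from them. Suppose that $|U_i-U_j|\le d\le1$ and $H_j(\tau)\ge c/2$ for all $i,j\in W$. Then*
$$
E\sup_{y\le\tau}\Big|\widetilde S(y)-m^{-1}\sum_{j\in W}\varphi_j(y)\Big|\le K(m^{-1}+d^2).
$$

**LEMMA 3.2.** *Assume* B2, *and let $0\le l<n$. Suppose that $|U_i-U_j|\le d$ whenever $|i-j|\le3k$, and that $H_j(\tau)\ge c/2$ for all $j>l-k$. Then*
$$
\sup_{y\le\tau}|\Delta_l(y)|\le Kkd+Q_l,\qquad\text{where } EQ_l^8\le Kk^4.
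$$

Both lemmas are proved in Appendix B.

PROOF OF THEOREM 3.1. Since $\sup|\widehat G-G|=O_p(n^{-1/2})$ and $na^2\to\infty$, it suffices to consider covariates for which $\sup|\widehat G-G|\le a/2$. Then $|U_i-U_j|\le4a$ whenever $|i-j|\le3k$. For such $i,j$ and all large $n$, B2 shows that $H_i(y)\ge c$ implies $H_j(y)\ge c/2$.

Let $t_i=\max\{y:H_i(y)\ge c\}$ and $\tau_l=\min_{i>l}t_i$. With $d=4a$, Lemma 3.1 applies to $W_i$ with $\tau=t_i$, and Lemma 3.2 applies with $\tau=\tau_l$. In (3.2) either $l=n$ and $R_n=0$, or $y\le\tau_l$ by B3. Hence
$$
n^{1/2}\sup_\Omega|R_n|\le\sum_{i=1}^n\sup_{y\le t_i}|r_i(y)|+Kka+\max_{l<n}Q_l .
$$
As $E\max_lQ_l\le(\sum_lEQ_l^8)^{1/8}$, the right-hand side has expectation at most
$$
K\big(n/k+na^2+ka+n^{1/8}k^{1/2}\big).
$$
Since $k\sim na$ and $na^4\to0$, this is at most $Kn^{1/2}[(na^2)^{-1/2}+(na^4)^{1/8}]$ for large $n$. Markov's inequality completes the proof. □

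## 4. Relation to the original assumptions.

In Akritas (1994), $T_x$ is any number below the upper endpoint of the support of $Z$ given $X=x$, and the assumptions are as follows.

- A1 requires $na^3[\log a^{-1}]^{3.5}\to\infty$ and $na^4\to0$.
- A2 requires that $(X,Y)$ be absolutely continuous. It also requires that the densities of $(Z,G(X))$ and $(Z,\delta,G(X))$ be twice continuously differentiable in $u$, the supremum over $u$ of the absolute second derivative being integrable in $z$ (for $\delta=1$ in the second case).
- A3 requires that $\xi_{G^{-1}(u)}(z,\delta,y)$ be twice continuously differentiable in $u$. Part (i) bounds the first derivative at $u=G(x)$, uniformly over $\delta$, $z<T_x$ and $(x,y)$ in the domain. Part (ii) is an integrability condition on the second derivative.
- A4 requires a partition of the time axis into polynomially many (in $1/\varepsilon$) intervals, on each of which $P(Z>y,\delta=1\mid x)$ varies by at most $\varepsilon$ for all $x$.

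Condition B3 is not in this list. It is used in the proof of Lemma 3.1 of that paper, where the estimate of $H(z\mid X_i)$ is taken to be bounded away from zero uniformly in $z\le T_{X_i}$ and in $i$.

**PROPOSITION 4.1.** (i) A1 *implies* B1, *and* A2 *implies* B2.

(ii) *Assume* A2 *and* A3(i). *Let $-\infty\le x_0<\infty$ and $T>0$ satisfy $T\le T_x$ for all $x>x_0$. Then $H(T\mid x)$ is bounded away from zero for $G$-almost all $x>x_0$. In particular,* B3 *holds if $T_x$ is constant.*

PROOF. (i) The first claim holds because $a[\log a^{-1}]^{3.5}\to0$. For the second, $G(X)$ is uniform, so its joint density with $(Z,\delta)$ is $f(z,\delta\mid u)$. Write $h(u)=f(z,\delta\mid u)$. By A2, $\sup|h''|$ is integrable in $z$ for $\delta=1$ and, by subtraction, for $\delta=0$. Choose $u_0\ne u_1$ at which $h$ is integrable in $z$ for both values of $\delta$. The mean value theorem gives
$$
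\sup|h'|\le\frac{h(u_0)+h(u_1)}{|u_1-u_0|}+\sup|h''|,\qquad \sup h\le h(u_0)+\sup|h'|,
$$
and these bounds supply $b$.

(ii) Index the conditional distributions by $u\in(G(x_0),1)$. For $z\le y$, (2.1) gives
$$
\xi(z,0,y)-\xi(z,1,y)=S(y\mid u)/H(z\mid u).
$$
By A3(i) and continuity in $(z,y)$, this ratio is Lipschitz in $u$, with one constant $B>0$ for all $0\le z\le y\le T$.

Fix $v\in(G(x_0),1)$. Taking $z=y$ shows that $S(y\mid u)/H(y\mid u)\le B'=B+1/H(T\mid v)$. Choose $0=z_0<\dots<z_N=T$ with $H(z_{i+1}\mid v)\ge H(z_i\mid v)/2$. If $|u-v|\le1/(4B)$, then
$$
B'\,\frac{H(z_{i+1}\mid u)}{H(z_i\mid u)}\ge\frac{S(z_{i+1}\mid u)}{H(z_i\mid u)}\ge\frac{S(z_{i+1}\mid v)}{H(z_i\mid v)}-\frac14\ge\frac14 .
$$
Hence $H(T\mid u)\ge(4B')^{-N}$. Finitely many such neighborhoods cover $(G(x_0),1)$. □

Apply Theorem 3.1 with the truncation points $T\,I(x>x_0)$. It follows that, under the original assumptions alone, (3.1) holds uniformly on every rectangle $\{x\ge x_0,\ 0\le y\le T\}$ contained in $\Omega$. These rectangles cover $\Omega$, and $\Omega$ is itself one of them (with $x_0=-\infty$) when $T_x$ is constant. For arbitrary $T_x$, uniformity on all of $\Omega$ needs a condition such as B3, as the next example shows.

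EXAMPLE 4.1. Let $X$, $Y$ and $C$ be independent, with $X$ standard normal, $Y$ uniform on $(0,2)$ and $P(C>y)=(1-y)^{16}$ on $[0,1]$. The conditional distributions are continuous and do not depend on $x$, so A2–A4 hold. Take any bandwidth satisfying A1, and let $T_x=1-[1-G(x)]^2$.

Define $x_n$ by $1-G(x_n)=n^{-1/8}$, and put $y_n=1-n^{-1/8}$ and $y_n'=1-n^{-1/4}$. Both $(x_n,y_n)$ and $(x_n,y_n')$ lie in the original domain. With probability at least $1-n^{-1}$, no $Z_i$ exceeds $y_n$. In that case all the functions $\widehat S(\cdot\mid X_i)$ and $L_i$ are constant on $[y_n,y_n']$, and (3.2) gives
$$
R_n(x_n,y_n')-R_n(x_n,y_n)=n^{-1/2}\,\frac{y_n'-y_n}{2}\sum_{X_i>x_n}[1-L_i(Z_i)].
$$
The $L_i(Z_i)$ are iid and independent of the covariates. Each is the difference of two nonnegative variables with mean $\int_0^1\lambda\,ds=\log2$. By the law of large numbers the sum is $n^{7/8}[1+o_p(1)]$. The difference of the remainders is thus $n^{1/4}[1/2+o_p(1)]$, and $\sup|R_n|\to\infty$ in probability.

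## 5. Further research.

1. The error in Lemma 3.1 is summed over the windows in absolute value, which is what makes $na^2\to\infty$ necessary for our bound. The first and third terms on the right of (B.1) are centered, so cancellation between windows may permit smaller bandwidths.
2. Lemma 3.1 makes no use of the ordering of the covariates. With two or more covariates, however, $m^{-1}$ and $d^2$ cannot in general both be $o(n^{-1/2})$, so an extension would need a further idea.

## APPENDIX A

**Results needed for the main proofs.** Integrating the bound in B2 gives $|H_i-H_j|\le K|U_i-U_j|$. Suppose that $H_i(\tau)$ and $H_j(\tau)$ are at least $c/2$. Then B2 and the definitions of $\lambda_j$, $S_j$ and $L_j$ give, on $[0,\tau]$,
$$
c/2\le H_j\le S_j\le1,\qquad \lambda_j\le Kb,\qquad |L_j|+|\varphi_j|\le K,\tag{A.1}
$$
$$
|\lambda_i-\lambda_j|\le Kb\,|U_i-U_j|,\qquad |H_i-H_j|+|S_i-S_j|\le K|U_i-U_j|.\tag{A.2}
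$$

We use the filtration generated by the failures and censorings observed up to time $y$. For indices with $H_j(\tau)\ge c/2$, the $M_j$ are martingales on $[0,\tau]$, and so are their integrals against bounded predictable processes $h_j$ [Fleming and Harrington (1991), Chapter 1]. In particular,
$$
E\int_0^\tau h_j^2\,dN_j=E\int_0^\tau h_j^2V_j\lambda_j\,ds .
$$
Almost surely no two of the $N_j$ jump together. The Burkholder–Davis–Gundy inequality [Protter (2005), Chapter IV, Theorem 48] therefore reads, for $p=2$ or $8$,
$$
E\sup_{y\le\tau}\Big|\sum_j\int_0^yh_j\,dM_j\Big|^p\le K\,E\Big(\sum_j\int_0^\tau h_j^2\,dN_j\Big)^{p/2}.\tag{A.3}
$$

## APPENDIX B

**Proofs.**

PROOF OF LEMMA 3.1. Write $\operatorname{av}$ for the average over $j\in W$ and $\|\cdot\|$ for the $L^2$ norm. Put $r=\widetilde S-\operatorname{av}\varphi_j$ and
$$
\widetilde H(s)=\operatorname{av}V_j(s),\qquad \widetilde w(s)=\frac{\widetilde S(s-)}{\widetilde H(s)},\qquad w_j(s)=\frac{S_j(s)}{H_j(s)}.
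$$
Let $J(s)=I(\widetilde H(s)\ge c/4)$. This process is nonincreasing and predictable, and $J\widetilde w$, taken to be zero where $J=0$, is bounded and predictable.

On the interval where $J=1$, the definition of the Kaplan–Meier estimator and (2.2) give
$$
d\widetilde S=-\operatorname{av}\big[\widetilde w\,dM_j+\widetilde wV_j\lambda_j\,ds\big],\qquad
d\varphi_j=-w_j\,dM_j-\varphi_j\lambda_j\,ds .
$$
Subtracting,
$$
dr=-\operatorname{av}\big[(\widetilde w-w_j)\,dM_j+(\widetilde wV_j-\varphi_j)\lambda_j\,ds\big].
$$
Now $\operatorname{av}(\widetilde wV_j-\varphi_j)=r$ except at finitely many points. Fix $o\in W$, and put $\beta_j=\lambda_j-\lambda_o$ and $\eta_j=w_jV_j-\varphi_j$. We obtain
$$
dr+r\lambda_o\,ds=-\operatorname{av}\big[(\widetilde w-w_j)\,dM_j+(\widetilde w-w_j)V_j\beta_j\,ds+\eta_j\beta_j\,ds\big].\tag{B.1}
$$
The left-hand side equals $S_o\,d(r/S_o)$, and $r(0)=0$. Set
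$$
\rho=\Big\|\sup_{y\le\tau}J(y)|r(y)|\Big\|,\qquad
e=\sup_{s\le\tau}\max_{j\in W}\big\|J(s)[\widetilde w(s)-w_j(s)]\big\|,\qquad \varepsilon=m^{-1/2}+d .
$$
Multiply (B.1) by $J/S_o$ and integrate, recalling that $c/2\le S_o\le1$. The three terms contribute to $\rho$ as follows.

- The first contributes at most $Ke\,m^{-1/2}$, by (A.3) with $p=2$ and $\lambda_j\le Kb$.
- The second contributes at most $Ked$, by Minkowski's inequality and $|\beta_j|\le Kdb$.
- The third contributes at most $Kd\,m^{-1/2}$. Indeed, for each $s$ the $\eta_j(s)$ are independent, bounded and centered, so $\|\operatorname{av}\eta_j(s)\beta_j(s)\|\le Kd\,m^{-1/2}b(s)$.

Thus $\rho\le K\varepsilon(e+\varepsilon)$.

To bound $e$, note that where $J(s)=1$,
$$
|\widetilde w(s)-w_j(s)|\le K\Big(|r(s-)|+\Big|m^{-1}\sum_{i\in W}\varphi_i(s-)-S_j(s)\Big|+|\widetilde H(s)-H_j(s)|\Big).
$$
The two averages on the right have variance at most $K/m$. By (A.2), their means are within $Kd$ of $S_j(s)$ and $H_j(s)$, respectively. Hence $e\le K(\rho+\varepsilon)$, and
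$$
\rho\le K\varepsilon(\rho+\varepsilon).\tag{B.2}
$$
Since $r$ is bounded and $\varepsilon\le2$, (B.2) gives $\rho\le K\varepsilon$. Substituting this into (B.2) gives $\rho\le K\varepsilon^2$.

Finally, $E\widetilde H(\tau)\ge c/2$, so $P(J(\tau)=0)\le K/m$ by Chebyshev's inequality. Therefore
$$
E\sup_{y\le\tau}|r(y)|\le\rho+K/m\le K(m^{-1}+d^2).\qquad\square
$$

PROOF OF LEMMA 3.2. With $p_{ij}=m_i^{-1}I(i>l,\ |i-j|\le k)$,
$$
\Delta_l=\sum_{i<j}(p_{ij}-p_{ji})(\varphi_j-\varphi_i).
$$
A pair $i<j$ can contribute only if $j-i\le k$ and $j>l$. It does not contribute if $i>l$ and both windows have the full size $2k+1$. So every contributing pair has $i\le l\vee k$, or else $i>l$ and $j>n-k$. In the first case both indices lie in $(l-k,\ l+2k]$. In the second both lie in $(l\vee(n-2k),\ n]$.

Each index belongs to at most $2k$ contributing pairs, and $|p_{ij}-p_{ji}|\le1/k$. Hence $\Delta_l$ is the sum of at most two expressions $\sum_{j\in B}\gamma_j\varphi_j$. In each, $B$ consists of at most $3k$ consecutive indices exceeding $l-k$, and
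$$
|\gamma_j|\le2,\qquad \sum_{j\in B}\gamma_j=0 .
$$
For any $o\in B$, (2.2) then gives
$$
\sum_{j\in B}\gamma_j\varphi_j=\sum_{j\in B}\gamma_j(S_j-S_o)(1-L_j)-S_o\sum_{j\in B}\gamma_jL_j .
$$
By (A.1) and (A.2), the first sum on the right is at most $Kkd$ in absolute value on $[0,\tau]$. The second is a martingale with at most $3k$ jumps, each of size at most $4/c$, so (A.3) gives
$$
E\sup_{y\le\tau}\Big|\sum_{j\in B}\gamma_jL_j(y)\Big|^8\le Kk^4 .
$$
Take $Q_l$ to be the sum of these suprema over the two expressions. □
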